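# On the Difficulty of Predicting the Gradient Norm in the Steepest Descent Method

Claude

*Autonomous unpublished manuscript*

**Abstract.** When steepest descent with exact line searches minimizes a strongly convex quadratic, a single constant $c$, which depends on the starting point, governs the asymptotic rate of convergence and the oscillations of the gradient norm. In two variables $c$ is known explicitly. We prove lower bounds for such a description in more variables. For each fixed rational condition number $\gamma>1$ we construct diagonal Hessians on which the method, in exact arithmetic, evaluates any Boolean circuit encoded in its starting point. Consequently it is P-hard to approximate $c^2$ or the asymptotic rate and, if $\gamma>3+2\sqrt2$, to decide whether the gradient norm keeps oscillating. We also show that, for every Hessian with at least three distinct eigenvalues and $\gamma>3+2\sqrt2$, the starting points that lead to oscillation do not form a semialgebraic set, even up to measure zero.

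**Keywords:** steepest descent method, behavior of gradient norm, rate of convergence, P-completeness, semialgebraic sets

## 1. Introduction

On one and the same quadratic, the steepest descent method may converge slowly with a decreasing gradient norm, or quickly with a gradient norm that jumps at every other step. The starting point decides between these outcomes. In this paper we ask whether the outcome can be read off from the starting point without, in effect, running the method.

We consider the problem

$$\min_{x\in\mathbb R^n} f(x)=\tfrac12x^TQx, \tag{1.1}$$

where $Q$ is symmetric positive definite with condition number $\gamma$, and the iteration

$$x^{(k+1)}=x^{(k)}-\theta^{(k)}g^{(k)},\qquad g^{(k)}=Qx^{(k)},\qquad \theta^{(k)}=\frac{\|g^{(k)}\|^2}{(g^{(k)})^TQg^{(k)}}. \tag{1.2}$$

The *oscillation region* $\mathcal A(Q)$ is the set of starting points for which $\|g^{(k+1)}\|>\|g^{(k)}\|$ for infinitely many $k$.

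Our question comes from the work of Nocedal, Sartenaer and Zhu [11]. Building on Akaike [1] and Forsythe [5], they express the limiting behavior of $f$ and $\|g\|$ through $\gamma$ and a constant $c$ determined by $Q$ and $x^{(0)}$. For $n=2$ they give a formula for $c$ and describe $\mathcal A(Q)$ as a union of explicit cones. For larger $n$ they note that they have no direct characterization of this region [11, Section 5.1], and they work instead with an interval containing $c^2$. Pronzato, Wynn and Zhigljavsky [13] later determined which limits are stable, and Yu [15] proved that Akaike's bound on the rate is sharp up to null sets. These results concern the range of $c$. Its dependence on the starting point is called difficult to predict in [13], but we know of no lower bound that supports this description.

We prove three results of this kind.

1. For each fixed rational $\gamma>1$ there are diagonal matrices $Q_n$ of condition number $\gamma$ on which (1.2) evaluates Boolean circuits. A circuit with $p$ gates, for $p$ large, is encoded in a starting point with $n=8p-2$ coordinates. Then $c^2$ is exponentially close to $1$ if the circuit has value 0, and to $\gamma$ if it has value 1. Thus approximating $c^2$ is P-hard. For $\gamma>3+2\sqrt2$, so is deciding membership in $\mathcal A(Q_n)$, and arithmetic networks need depth $\Omega(\sqrt n)$ for this task unconditionally.
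2. The region $\mathcal A(Q)$ is semialgebraic if and only if $Q$ has at most two distinct eigenvalues or $\gamma\le3+2\sqrt2$. These are, in essence, the cases described in [11].
3. Deciding whether the gradient norm rises at a given iteration, with a promised margin, is P-complete for (1.2). For the conjugate gradient and BFGS methods with exact line searches on (1.1), the same problem is in NC.

Table 1 shows how far apart the two outcomes in the first result are. The first row attains the worst possible rate, and the second attains the largest possible growth of the gradient norm.

*Table 1.* Asymptotic behavior of the constructed examples for $\gamma=1000$, in the limit of large $n$.

| Circuit value | $\lim f^{(k+1)}/f^{(k)}$ | Iterations per digit of $f$ | Larger ratio of successive gradient norms |
|---|---|---|---|
| 0 | 0.996 | 576 | 0.998 |
| 1 | 0.499 | 3.3 | 15.8 |

These are worst-case results in exact arithmetic. The matrices $Q_n$ have tightly clustered eigenvalues, and the starting points have $O(n^3)$ bits per coordinate. The second result needs no clustering.

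The closest complexity results are the P-completeness of Gaussian elimination with pivoting [14] and of the Householder and Givens QR methods [9]. The hardness results for gradient methods in [2, 4] use nonquadratic functions. Indeed, it is observed in [2] that quadratic losses with prescribed steplengths give linear iterations, which can be shortcut by matrix multiplication. Kung [8] bounds the parallel time needed to evaluate nonlinear recurrences exactly, by a degree argument that does not apply to approximation or decision problems. In our construction the objective is a separable convex quadratic, and the line search is the only nonlinearity. We borrow from Karloff and Ruzzo [7] the idea of storing the state of a circuit in the digits of one number.

Section 2 collects the known facts that we use. In Section 3 we show that, on a geometric spectrum, the method carries out a scalar recurrence whose coefficients can be prescribed. Section 4 programs this recurrence, and the outcome is stated in Theorem 4.3. Section 5 treats three eigenvalues, and Section 6 makes the comparison with quasi-Newton methods.

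**Notation.** The norm is Euclidean, and $f^{(k)}=f(x^{(k)})$. NC is the class of problems solvable in polylogarithmic time with polynomially many processors. Hardness refers to NC reductions, so a P-hard problem is not in NC unless $\mathrm{NC}=\mathrm P$; see [6]. A set is semialgebraic if it is defined by a finite Boolean combination of polynomial inequalities.

## 2. Known results on the components of the gradient

Let $\lambda_1\le\dots\le\lambda_n$ be the eigenvalues of $Q$, with orthonormal eigenvectors $\xi_i$, and write $g^{(k)}=\sum_i\alpha_i^{(k)}\xi_i$. We call $w_i=\alpha_i^2$ the *weights*, and regard them as defined up to a common positive factor. One iteration acts on them by

$$w_i\ \longmapsto\ (u_i-m)^2w_i,\qquad m=\frac{\sum_iu_iw_i}{\sum_iw_i}, \tag{2.1}$$

where the *nodes* $u_i$ are the eigenvalues. The map (2.1) is unchanged if an invertible affine transformation is applied to the nodes.

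If $m_k$ and $\sigma_k^2$ are the mean and variance of the eigenvalues under the weights of iteration $k$, then

$$\frac{\|g^{(k+1)}\|^2}{\|g^{(k)}\|^2}=\frac{\sigma_k^2}{m_k^2}\le\frac{(\gamma-1)^2}{4\gamma}. \tag{2.2}$$

The inequality is [11, Theorem 4.1]. The sequence $\sigma_k$ is nondecreasing [1, Lemma 2]. For the weights $(1,0,\dots,0,r)$, the ratio in (2.2) equals

$$G(r)=\frac{r(\gamma-1)^2}{(1+r\gamma)^2}.$$

In particular $G(1)=(\gamma-1)^2/(\gamma+1)^2<1$. The value $G(1/\gamma)$ is the upper bound in (2.2), and it exceeds 1 exactly when $\gamma>3+2\sqrt2$.

**Proposition 2.1** ([1, 5]; see [11, Section 3]). *Suppose that $n\ge2$, the eigenvalues are distinct, and $\alpha_1^{(0)}\alpha_n^{(0)}\ne0$. Then for some $c\neq0$ the normalized weights converge, along even $k$, to a multiple of $(1,0,\dots,0,c^2)$, and*

$$\lim_{k\to\infty}\frac{f^{(k+1)}}{f^{(k)}}=\frac{c^2(\gamma-1)^2}{(c^2+\gamma)(1+c^2\gamma)}. \tag{2.3}$$

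In the next statement the weights of equal eigenvalues are added together.

**Proposition 2.2** ([13, Theorem 5]). *Let $\gamma>1$ and $3-2\sqrt2<r<3+2\sqrt2$. Then $(1,0,\dots,0,r)/(1+r)$ is a stable fixed point of two steps of (2.1): normalized weights that start sufficiently near it remain in any prescribed neighborhood of it at all even iterations.*

## 3. A scalar recurrence inside the iteration

In this section and the next we write $n=N+2$ and number the coordinates $0,\dots,N+1$. For a large number $R$ we take the nodes

$$u_0=0,\qquad u_i=R^i\quad(1\le i\le N+1). \tag{3.1}$$

We parametrize positive initial weights by numbers $z_1,s_1,\dots,s_N$ through

$$\frac{w_0^{(0)}}{w_1^{(0)}}=z_1R^{-2},\qquad \frac{w_{i+1}^{(0)}}{w_i^{(0)}}=s_iR^{-4i-2}\quad(1\le i\le N). \tag{3.2}$$

The exponents are chosen so that the dominant weight advances by one node every two iterations. The weight left behind is measured by

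$$z_j=R^2\,\frac{w_0^{(2j-2)}+\dots+w_{j-1}^{(2j-2)}}{w_j^{(2j-2)}}.$$

**Lemma 3.1.** *There are absolute constants $B_0$ and $C$ with the following property. Let $B\ge B_0$, $R\ge B^3$, and $s_i\le R^3$ for all $i$. Let $1\le j\le N$, and suppose that $z_1,\dots,z_j$ and $s_1,\dots,s_{j-1}$ lie in $[1,B]$.*

*(i) If $j<N$ and $s_j\in[1,B]$, then*

$$\left|\ln z_{j+1}-\ln\left(\frac{z_j^2}{s_j}+\frac{s_j}{z_j}\right)\right|\le\frac C{z_j}. \tag{3.3}$$

*(ii) If $j=N$, then at iteration $2N-1$*

$$\left|\ln\frac{w_{N+1}}{w_0+\dots+w_N}-\ln\frac{s_N}{R^2z_N}\right|\le\frac CB. \tag{3.4}$$

**Proof:** We write $a\simeq b$ for $a=b(1+O(1/B))$. All implied constants are absolute. We use induction on $j$, and prove along with (i) that the means $m$ at iterations $2j-2$ and $2j-1$ lie in $[0,2R^j]$.

Let $i\ge j>l$. By the induction hypothesis, each of the iterations $2l-2$ and $2l-1$ multiplies $w_{i+1}/w_i$ by

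$$\left(\frac{R^{i+1}-m}{R^i-m}\right)^2=R^2\bigl(1+O(R^{l-i})\bigr).$$

These relative errors sum to $O(1/R)$, uniformly in $i$ and $j$. Hence at iteration $2j-2$,

$$w_{i+1}/w_i\simeq s_iR^{-6-4(i-j)}\qquad(j\le i\le N). \tag{3.5}$$

Divide the nodes by $R^j$. Then node $j$ is at $1$, node $j+1$ is at $R$, and the *old* nodes $i<j$ lie in $[0,1/R]$. Write $z=z_j$, $s=s_j$ and $y=s/z$.

*First iteration.* Normalize so that $w_j=1$. The old nodes have total weight $z/R^2$, and $w_{j+1}\simeq sR^{-6}$. By (3.5), $w_{i+1}/w_i=O(R^{-7})$ for $i>j$. Therefore

$$1-m=\frac{\sum_iw_i(1-u_i)}{\sum_iw_i}=\frac z{R^2}\bigl(1+O(1/B)\bigr)+O(sR^{-5}). \tag{3.6}$$

Since $s\le R^3$ and $z\geq1$, we have $|1-m|=O(z/R^2)$. The iteration thus multiplies each old weight by $1+O(1/R)$, and each $w_i$ with $i>j$ by $u_i^2(1+O(1/R))$. Renormalize so that the old nodes have total weight 1. The new weights satisfy

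$$w_j=O(z/R^2),\qquad w_{j+1}\simeq y/R^2,\qquad w_{i+1}/w_i=O(R^{-5})\quad(i>j). \tag{3.7}$$

This proves (ii). In case (i) we have $s\le B$, so (3.6) gives $1-m\simeq z/R^2$. The first relation in (3.7) then improves to $w_j\simeq z/R^2$.

*Second iteration, in case (i).* Let $\mu$ and $\sigma^2$ be the mean and variance of the old nodes under their present weights. Then $0\le\mu\le1/R$ and $\sigma^2\le1/R^2$. The total weight is $\simeq1$, and the new overall mean satisfies

$$m-\mu=\frac{\sum_{i\ge j}w_i(u_i-\mu)}{\sum_iw_i}\simeq\frac yR.$$

Indeed, node $j+1$ contributes $\simeq y/R$, and the later nodes contribute $O(R^{-4})$ times as much. Node $j$ contributes $O(B/R^2)$, which is $O(1/B)$ times $y/R$ because $y\ge1/B$ and $R\ge B^3$.

As $y\le B$, we get $m=O(B/R)$. Together with (3.6), this proves the assertion about the means. After the iteration the old nodes have total weight $\sigma^2+(m-\mu)^2$, while $w_j\simeq z/R^2$ and $w_{j+1}\simeq y$. Consequently

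$$z_{j+1}\simeq\frac{R^2\sigma^2+y^2+z}{y}.$$

Dropping the term $R^2\sigma^2\in[0,1]$ changes the logarithm by at most $1/z$. Since $z/y+y=z^2/s+s/z$ and $1/B\le1/z$, we obtain (3.3). □

Once the last node is reached, the ratio in (3.4) must survive infinitely many further iterations. The next lemma shows that it does, up to inversion.

**Lemma 3.2.** *Suppose that one node is at $1$ and all the others lie in $[0,h]$. Let $r_k$ be the weight at $1$ divided by the total weight of the others, after $k$ steps of (2.1). If $A\ge2$, $2/A\le r_0\le A/2$ and $8Ah\le\ln2$, then*

$$|\ln r_k-(-1)^k\ln r_0|\le8Ah\qquad\text{for all }k\ge0. \tag{3.8}$$

**Proof:** Consider an iteration at which $r\in[1/A,A]$. Let $E$ denote the weighted average over the nodes in $[0,h]$, and let $\mu$ and $\sigma^2$ be their mean and variance. Then

$$D:=m-\mu=\frac{r(1-\mu)}{1+r}\ge\frac1{4A}\ge h,\qquad 1-m=\frac Dr.$$

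With primes denoting the next iteration, (2.1) gives

$$rr'=\frac{D^2}{D^2+\sigma^2},\qquad \mu-\mu'=\frac{2D\sigma^2-E(u-\mu)^3}{D^2+\sigma^2}.$$

We have $E(u-\mu)^3\le h\sigma^2\le D\sigma^2$ and $\sigma^2\le D^2$. Hence $\mu-\mu'\ge\sigma^2/(2D)$, and

$$|\ln r+\ln r'|\le\sigma^2/D^2\le8A(\mu-\mu').$$

The right-hand side telescopes, and $\mu$ stays in $[0,h]$. So (3.8) holds at $k$ whenever $r_0,\dots,r_{k-1}\in[1/A,A]$. In turn (3.8) implies $r_k\in[1/A,A]$, which completes the induction. □

## 4. Asymptotic behavior as the value of a circuit

A *circuit* $\mathcal C$ is a list of $p$ NOR gates. Each gate has two arguments, each of which is a constant 0 or 1 or an earlier gate. We may assume that no gate uses the same earlier gate twice, since a repetition can be replaced by 0. The value $v_l$ of gate $l$ is 1 if both arguments are 0, and is 0 otherwise. The value of the circuit is $v=v_p$. Computing $v$ is P-complete [6].

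We fix a rational $\gamma>1$ and set

$$N=8p-4,\qquad n=8p-2.$$

By inserting unused gates we may assume that $p$ is as large as needed. From now on, implied constants may depend on $\gamma$.

### 4.1. Programming the recurrence

On a logarithmic scale, the recurrence (3.3) is close to the piecewise linear map

$$F_\tau(t)=\max\{2t-\tau,\ \tau-t\}.$$

We call a step $t\mapsto F_\tau(t)$ *regular* if $\tau\in[15,45]$, both $t$ and $F_\tau(t)$ lie in $[15,36]$, and the two entries of the maximum differ by at least 1. Three regular steps suffice to remove a leading digit and to act on the remaining digits according to its value.

**Lemma 4.1.** *Let $\nu\in\{0,1,2\}$, $0\le\beta\le1/3$ and $0\le a\le1/15$. Starting from $t=15+10\nu+\beta$, apply $F_\tau$ successively with*

$$\tau=44+a,\qquad 42+3a,\qquad 31+4a.$$

*All three steps are regular. The result is $15+2\beta+5a$ if $\nu=0$, and $15+2\beta$ otherwise.*

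**Proof:** The successive values are as follows.

| $\nu$ | start | step 1 | step 2 | step 3 |
|---|---|---|---|---|
| 0 | $15+\beta$ | $29+a-\beta$ | $16-a-2\beta$ | $15+2\beta+5a$ |
| 1 | $25+\beta$ | $19+a-\beta$ | $23+2a+\beta$ | $15+2\beta$ |
| 2 | $35+\beta$ | $26-a+2\beta$ | $16+4a-2\beta$ | $15+2\beta$ |

Each entry $t'$ equals $2t-\tau$ or $\tau-t$, where $t$ is the entry to its left. These two expressions sum to $t$, so $t'$ exceeds the other one by $2t'-t$. The smallest of the nine differences is $3-3a-3\beta\ge9/5$. All entries lie in $[15,36]$. □

**Lemma 4.2.** *For every circuit there are $t_1$ and $\tau_1,\dots,\tau_{N-1}$, given explicitly below, such that all steps $t_{j+1}=F_{\tau_j}(t_j)$ are regular and*

$$t_N=15+\frac{v\ln\gamma}{2n}. \tag{4.1}$$

*The values of the constant arguments affect only $t_1$ and not the $\tau_j$.*

**Proof:** We process the gates in order. Just before gate $l$ is processed, let $\nu_i\in\{0,1,2\}$ count the arguments of gate $i$ that are either the constant 1 or a gate earlier than $l$ with value 1. We maintain the invariant

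$$t=15+10\sum_{i=l}^p\nu_i\,64^{\,l-i}. \tag{4.2}$$

For $l=1$ this defines $t_1$ in terms of the constant arguments.

In (4.2) we have $t=15+10\nu_l+\beta$ with $0\le\beta\le20/63<1/3$. Moreover $\nu_l=0$ if and only if $v_l=1$. For $l<p$, apply Lemma 4.1 with

$$a=4\sum_{i:\ \text{gate }l\text{ is an argument of gate }i}64^{\,l-i}\ \le\ \frac4{63}<\frac1{15}.$$

The result is

$$15+2\beta+5av_l=15+20\sum_{i>l}\nu_i'\,64^{\,l-i},$$

where $\nu_i'$ are the counts updated with the value of gate $l$. Now apply $F_{15}$ five times. Since $F_{15}(15+\eta)=15+2\eta$ for $\eta\ge0$, we obtain (4.2) with $l+1$ in place of $l$. These five steps are regular, because the values increase to at most $15+20\cdot64/63<36$.

For $l=p$ we have $\beta=0$, and we apply Lemma 4.1 with $a=(\ln\gamma)/(10n)$. This gives (4.1). The number of steps is $8(p-1)+3=N-1$. □

Note that $t_1$ and the $\tau_j$ are read off from the wiring. No gate has to be evaluated to find them.

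### 4.2. The Hessian and the starting point

Let $R=2^{400n}$ and

$$Q_n=\operatorname{diag}(\lambda_0,\dots,\lambda_{N+1}),\qquad \lambda_0=1,\qquad \lambda_i=1+(\gamma-1)R^{\,i-N-1}\quad(i\ge1). \tag{4.3}$$

This matrix has condition number $\gamma$, and its eigenvalues are an affine image of the nodes (3.1). It depends on the circuit only through its size.

Put $\tau_N=15$ and define $x(\mathcal C)=Q_n^{-1}\alpha$, where

$$\begin{aligned}
\alpha_0&=e^{nt_1}R^{-1},\qquad \alpha_1=1,\\
\alpha_{i+1}&=e^{n(\tau_1+\dots+\tau_i)}R^{-i(i+2)}\qquad(1\le i<N),\\
\alpha_{N+1}&=e^{n(\tau_1+\dots+\tau_N)}R^{1-N(N+2)}.
\end{aligned} \tag{4.4}$$

In terms of (3.2), this means

$$z_1=e^{2nt_1},\qquad s_i=e^{2n\tau_i}\quad(i<N),\qquad s_N=R^2e^{30n}. \tag{4.5}$$

### 4.3. Summary of the results

**Theorem 4.3.** *Fix a rational $\gamma>1$. Let $\mathcal C$ be a circuit with value $v$ and a sufficiently large number $p$ of gates, and let $n=8p-2$. Apply (1.2) with $Q=Q_n$, from any point whose coordinates agree with those of $x(\mathcal C)$ to relative error $e^{-3n}$. Then:*

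*(i) The constant of Proposition 2.1 satisfies $|\ln c^2-v\ln\gamma|\le e^{-n}$.*

*(ii) Uniformly for $k\ge2n-5$,*

$$\frac{\|g^{(k+1)}\|^2}{\|g^{(k)}\|^2}=O(e^{-n})+\begin{cases}\dfrac{(\gamma-1)^2}{(\gamma+1)^2}&\text{if }v=0,\\[2ex] \dfrac{(\gamma-1)^2}{4\gamma}&\text{if }v=1\text{ and }k\text{ is odd.}\end{cases}$$

*(iii) The asymptotic rate is*

$$\lim_{k\to\infty}\frac{f^{(k+1)}}{f^{(k)}}=O(e^{-n})+\begin{cases}\dfrac{(\gamma-1)^2}{(\gamma+1)^2}&\text{if }v=0,\\[2ex] \dfrac{(\gamma-1)^2}{2(\gamma^2+1)}&\text{if }v=1.\end{cases}$$

*Moreover, $Q_n$ and a rational starting point of this kind, with $O(n^3)$ bits per coordinate, can be computed from $\mathcal C$ in NC.*

**Proof:** For the actual starting point, the logarithms of $z_1$ and of the $s_i$ differ from those in (4.5) by at most $e^{-2n}$. Take $B=e^{92n}$. Then $B^3=e^{276n}\le R$, all $s_i\le R^3$, and $s_i\in[1,B]$ for $i<N$.

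Let $\Delta_j=|\ln z_j-2nt_j|$. We claim that

$$\Delta_j\le(2^{j+1}-3)e^{-2n}\qquad(1\le j\le N). \tag{4.6}$$

This holds for $j=1$. If it holds up to some $j<N$, then $z_1,\dots,z_j\in[e^{28n},e^{74n}]$, so Lemma 3.1(i) applies. The function $\ln(e^X+e^Y)$ is 1-Lipschitz in the maximum norm, and it exceeds $\max\{X,Y\}$ by at most $e^{-|X-Y|}$. Since step $j$ is regular, we get

$$\Delta_{j+1}\le(2\Delta_j+e^{-2n})+e^{-2n}+Ce^{-28n}\le2\Delta_j+3e^{-2n}.$$

This proves (4.6).

Let $r_k=w_{N+1}^{(k)}/(w_0^{(k)}+\dots+w_N^{(k)})$. By (3.4), (4.1), (4.5) and (4.6),

$$\ln r_{2N-1}=30n-2nt_N+O(2^ne^{-2n})=-v\ln\gamma+O(2^ne^{-2n}).$$

Divide the nodes by $R^{N+1}$, and apply Lemma 3.2 from iteration $2N-1=2n-5$ on, with $h=1/R$ and $A=4\gamma$. For large $n$ we obtain

$$|\ln r_k-(-1)^kv\ln\gamma|\le e^{-n}\qquad(k\ge2n-5). \tag{4.7}$$

Since $r_{2k}\to c^2$, this gives (i), and (iii) follows from (2.3). All eigenvalues except the largest lie within $(\gamma-1)/R$ of 1. So the ratio in (2.2) is $G(r_k)+O(1/R)$, and (4.7) gives (ii).

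For the last assertion, replace each exponential in (4.4) by an integer within distance 1 of it. The exponents lie between $15n$ and $45n^2$, so the relative error is at most $e^{-15n}$. Such integers can be found from polynomially many terms of the exponential series and of $\ln\gamma=\sum_{i\ge1}(1-1/\gamma)^i/i$. Sums and products of polynomially many rationals, and integer division, are in NC [3]. The powers of $R$ have $O(n^3)$ bits. □

The theorem is a reduction from the circuit value problem, so it has the following consequence.

**Corollary 4.4.** *Fix a rational $\gamma>1$. Given a rational starting point for the Hessian $Q_n$, each of the following is P-hard:*

*(a) approximating $c^2$ within any fixed factor smaller than $\sqrt\gamma$;*

*(b) approximating the asymptotic rate within a sufficiently small additive constant, depending only on $\gamma$;*

*(c) if $\gamma>3+2\sqrt2$, deciding whether the point lies in $\mathcal A(Q_n)$.*

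The construction also gives a lower bound that does not depend on $\mathrm{NC}\ne\mathrm P$. By an *arithmetic network* we mean a circuit over the reals with arbitrary real constants, binary gates $+,-,\times,\div$, and sign gates. Division by zero returns zero, and the size is unrestricted. We count breakpoints along a line, as in Mulmuley [10].

**Corollary 4.5.** *Fix a rational $\gamma>3+2\sqrt2$. An arithmetic network whose output sign decides membership in $\mathcal A(Q_n)$, even just for the points $x(\mathcal C)$, has depth $\Omega(\sqrt n)$.*

**Proof:** Consider the circuits in which all arguments are constants. They realize every $(\nu_1,\dots,\nu_p)\in\{0,1,2\}^p$, and $v=1$ exactly when $\nu_p=0$. The points $x(\mathcal C)$ differ only in coordinate 0, which by (4.2) and (4.4) increases with the lexicographic order of $\nu$. The correct answer therefore changes at least $3^{p-1}$ times along one line.

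On this line, a gate of depth $d$ computes a piecewise rational function of degree at most $2^d$. Let $P_d$ be the largest number of open intervals needed for such a gate. Merging the breakpoints of the operands, and adding their zeros and poles, gives $P_d\le2P_{d-1}(2^{d+1}+1)$. Hence the sign of an output of depth $d$ changes at most $2^{O(d^2)}$ times, and $d=\Omega(\sqrt p)$. □

## 5. The case of three eigenvalues

The results so far leave room for a finite description of $\mathcal A(Q)$ when the dimension is small or the eigenvalues are well separated. We now show that a third eigenvalue already excludes any description by polynomial inequalities.

**Theorem 5.1.** *If $Q$ has at most two distinct eigenvalues, or if $\gamma\le3+2\sqrt2$, then $\mathcal A(Q)$ is semialgebraic. In all other cases, no semialgebraic set agrees with $\mathcal A(Q)$ up to Lebesgue measure zero.*

**Proof:** Put $\phi=3+2\sqrt2$. We identify starting points with their gradients, which is a linear change of variables. If $\gamma\le\phi$, the region is empty by (2.2). With two distinct eigenvalues, the ratio $r$ of their weights is inverted at each step. The region is then defined by $\max\{G(r),G(1/r)\}>1$, which is a semialgebraic condition.

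Now let $\gamma>\phi$, and let $\lambda_1<\lambda_*<\lambda_n$ be eigenvalues. Let $U_+$ and $U_-$ be the interiors of $\mathcal A(Q)$ and of its complement. Both are invariant under scaling and under sign changes of the $\alpha_i$. Both are also closed under taking preimages by one iteration, because the iteration is continuous and oscillation depends only on the tail of the sequence. We shall construct sequences in $U_+$ and $U_-$ that no polynomial distinguishes.

*Step 1: points of $U_+$ and $U_-$.* The inequality $G(1/\phi)>1$ reads $(1+\sqrt2)(\gamma-1)>\phi+\gamma$, which is equivalent to $\gamma>\phi$. So we may choose $r_+\in(1,\phi)$ with $G(1/r_+)>1$. Since $G(1)<1$, we may also choose $r_-\in(1,\phi)$ with $G(r_-)<1$ and $G(1/r_-)<1$. Each choice can be made in an open interval, so we may require

$$\frac1{\lambda_1-\lambda_*}+\frac{r_\pm}{\lambda_n-\lambda_*}\ne0. \tag{5.1}$$

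By Proposition 2.2 and the continuity of the ratio in (2.2), we have $\xi_1+\sqrt{r_\pm}\,\xi_n\in U_\pm$. Hence, for small $\varepsilon>0$, the weights $(1,r_\pm,\varepsilon)$ on $(\lambda_1,\lambda_n,\lambda_*)$ also give points of $U_\pm$. From now on we work in the span of three corresponding eigenvectors.

*Step 2: backward orbits.* Label the three eigenvalues $\lambda_i,\lambda_j,\lambda_l$ in some order, and let their weights be positive. Suppose that $m$ is not one of them and that $\sum_q w_q/(\lambda_q-m)=0$. Then the weights $w_q^-=w_q/(\lambda_q-m)^2$ have mean $m$, so (2.1) maps them to $w$. The equation for $m$ can be written as

$$(m-\lambda_l)H(m)=\frac{w_l}{w_i},\qquad H(m)=\frac1{\lambda_i-m}+\frac{w_j/w_i}{\lambda_j-m}.$$

Suppose that $|H|$ lies between two positive constants on a fixed small interval around $\lambda_l$, and that $w_l/w_i$ is small. The intermediate value theorem then gives a root with $|m-\lambda_l|\asymp w_l/w_i$, where $\asymp$ denotes equality up to bounded positive factors. For this root,

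$$w_i^-\asymp w_i,\qquad w_j^-\asymp w_j,\qquad w_l^-\asymp w_i^2/w_l.$$

Put $X=\ln(w_i/w_j)$ and $Y=\ln(w_i/w_l)$. After the backward step, take $(l,i,j)$ as the new $(i,j,l)$. The new values of $X$ and $Y$ are

$$X'=Y+O(1),\qquad Y'=X+Y+O(1). \tag{5.2}$$

By (5.1), this step applies to the weights $(1,r_\pm,\varepsilon)$. It makes both $X'$ and $Y'$ equal to $\ln(1/\varepsilon)+O(1)$.

Whenever $X$ and $Y$ are large, the condition on $H$ holds automatically. So there are constants $C_1$ and $X_0\ge C_1+1$ such that, for every labeling, the step is possible when $X,Y\ge X_0$, with errors at most $C_1$ in (5.2). The region $X\ge X_0$, $Y\ge X_0+C_1$ is mapped into itself, with $Y'\ge Y+1$. For small $\varepsilon$ we thus obtain infinite backward orbits in $U_+$ and in $U_-$ along which $X,Y\to\infty$.

Let $\psi=(1+\sqrt5)/2$. By (5.2),

$$Y'-\psi X'=-\psi^{-1}(Y-\psi X)+O(1),$$

so $Y-\psi X$ is bounded along both orbits. The labels repeat every three steps and are the same for the two orbits. Hence, for one fixed labeling, each of $U_+$ and $U_-$ contains a sequence of points

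$$\xi_i+\eta\,\xi_j+\zeta\,\xi_l,\qquad \eta\downarrow0,\qquad \zeta\asymp\eta^\psi. \tag{5.3}$$

*Step 3: polynomials do not separate the orbits.* Suppose that a semialgebraic set agrees with $\mathcal A(Q)$ up to measure zero, and let $\Sigma$ be the closure of its interior. Then $\Sigma$ is semialgebraic and misses $U_-$. It contains $U_+$, because a semialgebraic set of positive measure has interior points.

Restrict the finitely many polynomials defining $\Sigma$ to the plane in (5.3). Since $\psi$ is irrational, each nonzero restriction has a unique monomial $\eta^a\zeta^b$ for which $a+\psi b$ is smallest. Along both sequences, the polynomial eventually has the sign of the coefficient of this monomial. So either both sequences eventually lie in $\Sigma$, or both eventually lie outside it. This is a contradiction. □

## 6. Comparison with quasi-Newton methods

We finish with a question about finitely many iterations, for which the lower bound has a matching upper bound. The input consists of a rational positive definite $Q$, a rational $x^{(0)}$, and integers $k$ and $b$ written in unary. It is promised that $\|g^{(k)}\|$ and $\|g^{(k+1)}\|$ differ by at least $2^{-b}$, and the task is to decide which is larger.

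**Theorem 6.1.** *For the steepest descent method (1.2) this problem is P-complete. It remains so for diagonal $Q$ with any fixed rational condition number $\gamma>3+2\sqrt2$. For the conjugate gradient method on (1.1), and for BFGS with exact line searches and initial matrix $I$, it is in NC.*

**Proof:** For hardness, use the instances of Theorem 4.3 with $k=2n-5$. By part (ii), the ratio of the two norms is bounded away from 1, and it exceeds 1 exactly when $v=1$. It remains to check the promise.

The normalized initial weights of coordinates 0 and 1 are at least $R^{-2}/2$ and $1/2$. Their eigenvalues differ by $(\gamma-1)R^{-N}$, so $\sigma_0\ge(\gamma-1)R^{-N-1}/2$. Since $\sigma_k$ is nondecreasing and $\|g^{(0)}\|\ge1$, the equality in (2.2) gives

$$\|g^{(k)}\|\ge(\sigma_0/\gamma)^k\ge2^{-O(n^3)}.$$

Thus the promise holds with $b=n^4$ for large $n$.

For membership in P, write one iteration as $S(g)=g-\theta(g)Qg$, with $S(0)=0$. Then $\|I-\theta Q\|\le\gamma$ and $\nabla\theta=2S(g)/(g^TQg)$. Hence the Jacobian of $S$ has norm at most $\gamma+2\gamma^2$, and $S$ is Lipschitz with constant $3\gamma^2$. Rounding with error $\delta$ after each step produces a total error of at most $k(3\gamma^2)^k\delta$ after $k$ steps. Also $\|S(g)\|\le\gamma\|g\|$, and $\ln\gamma$ is polynomial in the input length. Polynomially many bits therefore suffice throughout.

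Finally, under the stated conditions BFGS generates the conjugate gradient iterates [12, Theorem 6.4]. These are

$$x^{(k)}=x^{(0)}-K(K^TQK)^{-1}K^Tg^{(0)},\qquad K=[g^{(0)},Qg^{(0)},\dots,Q^{r-1}g^{(0)}],$$

where $r$ is the dimension of the $k$th Krylov space. Powers, ranks and inverses of rational matrices can be computed exactly in NC [3], and hence so can the two squared gradient norms. □

In the experiments discussed in [11], quasi-Newton methods appear less predictable than steepest descent. On quadratics with exact line searches, and in the sense of parallel complexity, Theorem 6.1 gives the opposite order unless $\mathrm{NC}=\mathrm P$.

For the asymptotic questions of Corollary 4.4 we have proved only lower bounds. We do not know whether $c^2$ can always be approximated in polynomial time, or whether P-hardness persists when the eigenvalues are well separated.
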